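\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimality of supporting hyperplanes]{Optimality of the supporting
hyperplane algorithm for uniformly random affine subspaces: exact among span
methods, asymptotic among all methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The supporting hyperplane algorithm accelerates the method of alternating
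projections by storing the hyperplanes that the projections identify. We study
it, with all hyperplanes kept, on $k$ independent uniformly random affine
subspaces of $\R^n$ whose intersection has dimension at least $2$, given one
projection onto each. Firstly, in every dimension and for every admissible
prescribed order of projections, it has exactly the least mean square error
among all methods that project points in the span of the available data.
Secondly, with the best order, it is optimal up to a factor $1+o(1)$ among all
randomized adaptive methods making $N$ projections, provided $(N+k)^3$ is small
compared with the codimensions and the dimension of the intersection. In this
limit the optimal error is given by a Gauss--Seidel iteration in $k$ unknowns,
and for equal codimensions the cyclic order is the best one. Finally, we prove
asymptotic optimality, for fixed $N$ and $k$, for random subspaces meeting in a
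single point.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $M_1,\dots,M_k$ be affine subspaces of $X=\R^n$ whose intersection $M$ is
nonempty, and suppose that we can learn about $M_l$ only by evaluating the
projection $P_{M_l}$. We want the point of $M$ nearest to a given point. We take
the given point to be the origin and write $x^*:=P_M(0)$. The classical solution
is the method of alternating projections, which rests on the following theorem.

\begin{thm}
(von Neumann \cite{vN50}, Halperin \cite{Hal62}) The points
$(P_{M_k}\cdots P_{M_1})^j(0)$ converge to $x^*$ as $j\to\infty$.
\end{thm}

Since the convergence can be slow, many accelerations have been proposed. They
include line searches \cite{GK89,BDHP03}, relaxation \cite{FG17}, and Krylov
subspace methods applied to a full cycle of projections \cite{HR23,HCE26}.

Pang \cite{Pan15a} proposed a geometric acceleration, which specializes his
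strategy for convex sets \cite{Pan15b}. Whenever a point $y$ is projected onto
$M_l$, one learns that $M_l$ lies in the hyperplane
\begin{equation}
\{x:\langle y-P_{M_l}y,\;x-P_{M_l}y\rangle=0\}.\label{eq:hyp}
\end{equation}
His algorithms store such hyperplanes and move to the nearest point of their
intersection. He proved strong convergence in Hilbert space under conditions
which hold when all hyperplanes are kept, and he observed large gains in
experiments. He did not give a rate.

The question behind these works is which acceleration gets the most out of a
given number of projections. Two subspaces can be reduced to their principal
angles, and sharp worst-case results are available for them
\cite{FG17,BC26,arX26}. For three or more subspaces there is no such reduction.
A Krylov method is optimal among polynomials in one operator, such as the
product or the average of the projections. This says nothing about methods that
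adapt after every single projection.

Lower bounds for arbitrary methods are known in related problems. For linear
systems accessed through products with one matrix, see \cite{Nem92} for
deterministic methods and \cite{BHSW20,DEM26} for randomized ones. For sums of
convex functions accessed through proximal maps, see \cite{WS16}, where the hard
functions for randomized methods are not quadratic. These randomized bounds are
tight at best up to constant factors in the number of queries. In the average
case, optimal polynomial methods for one random matrix were found in
\cite{PS20}, and the errors of conjugate gradients on Wishart matrices were
described in \cite{DT21,PT23}. In statistical estimation, message passing is
asymptotically optimal among first order methods \cite{CMW20}. We know of no
earlier result identifying an optimal projection method for three or more random
subspaces.

\subsection{Contributions of this paper}

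We answer the question for independent uniformly random subspaces
(Definition \ref{def:model}). The intersection has dimension $d\ge2$, every
method is given the outcome of a first projection onto each subspace, and only
projections are counted.

Our main result is Theorem \ref{thm:exact}. Fix an admissible order of
projections. For example, the order may be any one that never visits a subspace
twice in a row, and never visits one whose normal vectors are all known. Then
the supporting hyperplane algorithm with all hyperplanes kept has \emph{exactly}
the least mean square error among all methods that project points in the span of
the data. This class contains the accelerations mentioned above. No limit is
taken, and the same parameter-free algorithm is optimal at every step. The
theorem covers both algorithms of \cite{Pan15a}. Theorem \ref{thm:law} gives the
joint law of the step lengths.

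Theorem \ref{thm:all} treats methods that project arbitrary points and choose
the order adaptively. Let $n_*$ be the least of $d$ and the codimensions $m_l$.
With $N$ projections, such methods improve on the algorithm, run in the best
fixed order, by at most a factor $1+o(1)$ if $N+k=o(n_*^{1/3})$. They do not
improve the exponential rate if $N+k=o(n_*)$. With $\alpha_l=m_l/n$, the limiting
squared error is $\sum_j\alpha_jw_j$, where a projection onto $M_l$ acts on the
numbers $w_j$ by the Gauss--Seidel step
\[
w_l\leftarrow\frac{1}{1-\alpha_l}\sum_{j\ne l}\alpha_jw_j .
\]
Theorem \ref{thm:point} is the counterpart for subspaces meeting in one point,
for fixed $N$ and $k$ and $n\to\infty$.

In Section \ref{sec:perf} we solve this recursion for equal codimensions. The
cyclic order is the best one. As $d/n\to0$, its exponent is twice the best
exponent available to methods that project simultaneously, or in an independent
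uniformly random order. We also deduce a worst-case lower bound for all
randomized methods.

Two of our tools are standard. One is conditioning a rotation invariant random
object on the answers to adaptive queries \cite{BHSW20,DEM26,RSF19}. The other is
that the conditional mean is the best output for given information
\cite{TWW88}. What we have to determine is which information is best to ask for.

\subsection{Notation}

For linear subspaces $K\subset E$, we write $E\ominus K:=E\cap K^\perp$. A
Gaussian matrix has independent standard normal entries in orthonormal bases.
The symbols $\chi^2_p$ stand for independent chi-square variables with $p$
degrees of freedom, and $\chi_0^2=0$. Statements about random objects hold almost
surely.

\section{Algorithms}

In this section we describe the random subspaces, the algorithm, and the methods
with which it is compared.

\begin{defn}\label{def:model}
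(Random subspaces) Let $k\ge2$, and let $m_1,\dots,m_k$ be positive integers with
$d:=n-\sum_lm_l\ge2$. The \emph{initial data} are linear subspaces $V_l^0$ with
$1\le\dim V_l^0\le m_l$ whose sum $V^0$ is direct, and points $p_l\in V^0$. We
put $M_l:=p_l+L_l$, where the $L_l$ are independent and $L_l$ is uniformly
distributed among the $(n-m_l)$-dimensional linear subspaces of
$(V_l^0)^\perp$. Let
\[
\tilde H_0:=\bigcap_l\big(p_l+(V_l^0)^\perp\big),\qquad
x_0:=P_{\tilde H_0}(0),\qquad r_l^0:=\|x_0-p_l\|^2 .
\]
We assume that the data are nondegenerate in the sense that all $r_l^0>0$.
\end{defn}

Modulo $V^0$, the spaces $L_l^\perp$ are spanned by independent Gaussian vectors.
Hence their sum is direct, and $M$ is nonempty of dimension $d$. This model is in
force unless we say otherwise.

\begin{algorithm}\label{alg:sh}
(Supporting hyperplanes, all kept \cite{Pan15a}) An order
$l_0,\dots,l_{N-1}\in\{1,\dots,k\}$ is given.

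\textbf{Step 0:} Start from $\tilde H_0$ and $x_0$, with $i=0$.

\textbf{Step 1:} Compute $P_{M_{l_i}}(x_i)$, and let $H_i$ be the set
\eqref{eq:hyp} for $y=x_i$ and $l=l_i$.

\textbf{Step 2:} Put $\tilde H_{i+1}:=\tilde H_i\cap H_i$ and
$x_{i+1}:=P_{\tilde H_{i+1}}(x_i)$.

\textbf{Step 3:} Increase $i$ by one. If $i=N$, return $x_N$. Otherwise go to
Step 1.
\end{algorithm}

\begin{example}\label{exa:data}
(Initial data) (a) Let $M_l=\{x:A_lx=f_l\}$, where the $[A_l\;f_l]$ are
independent Gaussian matrices of size $m_l\times(n+1)$. The law of $M_l$ is
rotation invariant. So after conditioning on $p_l:=P_{M_l}(0)$, we are in the
setting of Definition \ref{def:model} with $V_l^0=\R p_l$.

(b) The first cycle of the first algorithm in \cite{Pan15a}, started at $0$,
also produces a normal vector and a point $p_l\in V^0$ for each $M_l$. Definition
\ref{def:model} gives the uniform law on the subspaces consistent with such a
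cycle, and Algorithm \ref{alg:sh} continues the run.

(c) If $\dim V_1^0=m_1$, then $M_1$ is known completely and all iterates lie in
it. Algorithm \ref{alg:sh} then performs the iteration of the second algorithm
in \cite{Pan15a}, with all hyperplanes kept.
\end{example}

\begin{defn}
(Methods) At each step $i=0,\dots,N-1$, a \emph{method} chooses an index $l_i$
and a query $y_i\in X$, and receives the answer $P_{M_{l_i}}(y_i)$. It then
returns a point $\hat x\in X$. Its choices are measurable functions of the
initial data, the earlier answers and an independent random seed. It is a
\emph{span method} if each $y_i$ lies in the linear span of $V^0$ and the earlier
queries and answers. The output is never restricted.
\end{defn}

Let $\F_i$ be the $\sigma$-field generated by the seed and the first $i$ answers.
We record what is known about $M_l$ at time $i$ in two subspaces, and suppress
$i$ in their notation. Let $V_l\subset L_l^\perp$ be the span of $V_l^0$ and the
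vectors $y-P_{M_l}y$, and let $W_l\subset L_l$ be the span of the vectors
$P_{M_l}y-p_l$. Here $y$ runs over the queries made to $M_l$ so far. Put
\[
K_l:=V_l\oplus W_l,\qquad V:=\sum_lV_l,\qquad \mu_l:=m_l-\dim V_l,\qquad
\phi_l(x):=\|P_{K_l^\perp}(x-p_l)\|^2 .
\]
Then $\dim V^\perp=d+\sum_l\mu_l$. The function $\phi_l$ changes only when $M_l$
is queried.

The known hyperplanes cut $\tilde H_0$ down to $x^*+V^\perp$. Thus
$x_i:=P_Vx^*$ is $\F_i$-measurable for every method, and for Algorithm
\ref{alg:sh} it is the iterate. By induction, a span method always has $y_i\in V$
and $K_l\subset V$ for all $l$. Algorithm \ref{alg:sh} is the span method with
$y_i=x_i$.

We call a query $y$ to $M_l$ \emph{informative} if $y-p_l\notin K_l$. Its
\emph{direction} is then the unit vector $v$ along $P_{K_l^\perp}(y-p_l)$. The
answer to an uninformative query is $y-P_{V_l}(y-p_l)$, which is known
beforehand.

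\begin{lem}\label{lem:cond}
(One projection) For any method, the $L_l$ are independent given $\F_i$, and
$L_l^\perp=V_l\oplus U_l$ with $U_l$ a uniform $\mu_l$-dimensional subspace of
$K_l^\perp$.

Suppose the next query goes to $M_l$ and is informative with direction $v$, and
that $\mu_l\ge1$ and $\nu:=\dim K_l^\perp-\mu_l\ge1$. Then $V_l$ gains the vector
$\sqrt b\,v+g$ and $W_l$ gains $v-\sqrt b\,g$. Here, given $\F_i$, the variables
$b\sim\chi^2_{\mu_l}/\chi^2_\nu$ and $g$ are independent, and $g$ is uniform on
the unit sphere of $K_l^\perp\cap v^\perp$. The new function $\phi_l$ satisfies
\begin{equation}
\phi_l^{\rm new}(x)=\phi_l(x)-(1+b)\langle v,x-p_l\rangle^2
\quad\text{for all }x\in M_l.\label{eq:drop}
\end{equation}
\end{lem}

\begin{proof}
We use induction on $i$ and the following standard fact. If a law is invariant
under a compact group and an equivariant function is observed, then the
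conditional law is invariant under the stabilizer of the observed value.

An uninformative query changes nothing. For an informative one,
\[
y-P_{M_l}y=P_{V_l}(y-p_l)+\|P_{K_l^\perp}(y-p_l)\|\,P_{U_l}v .
\]
So the answer reveals exactly $P_{U_l}v$. The space $V_l$ gains $P_{U_l}v$, the
space $W_l$ gains $v-P_{U_l}v$, and $U_l$ is replaced by $U_l\cap v^\perp$. The
conditional law of $U_l\cap v^\perp$ is invariant under the orthogonal maps of
$K_l^\perp$ that fix $v$ and $P_{U_l}v$, so it is uniform. The other subspaces
are not affected.

If $\mu_l,\nu\ge1$, then $\beta:=\|P_{U_l}v\|^2=\langle v,P_{U_l}v\rangle$ has the
$\mathrm{Beta}(\mu_l/2,\nu/2)$ law. We can write
$P_{U_l}v=\beta v+\sqrt{\beta(1-\beta)}\,g$ for a unit vector
$g\in K_l^\perp\cap v^\perp$. Invariance under the maps fixing $v$ shows that $g$
is uniform and independent of $\beta$. Take $b:=\beta/(1-\beta)$.

Finally, $K_l$ gains the orthonormal vectors $v$ and $g$. For $x\in M_l$, the
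vector $x-p_l$ is orthogonal to $\sqrt b\,v+g$, so
$\langle g,x-p_l\rangle^2=b\langle v,x-p_l\rangle^2$. This gives \eqref{eq:drop}.
\end{proof}

\begin{prop}\label{prop:eqns}
(Equations for $M$) Let $E$ be an $\F_i$-measurable linear subspace containing
$K_1,\dots,K_k$, and put $u_l(x):=P_{E\ominus K_l}(x-p_l)$. Then
\begin{equation}
\phi_l(x)=\|u_l(x)\|^2+\|P_{E^\perp}x\|^2 .\label{eq:split}
\end{equation}
Given $\F_i$, the subspaces can be realized with independent Gaussian matrices
$G_l:E\ominus K_l\to\R^{\mu_l}$ and $B:E^\perp\to\R^{\mu_1+\dots+\mu_k}$ so that
\[
M=\{x:P_Vx=x_i,\ BP_{E^\perp}x=-h(x)\},\quad\text{where }
h(x):=\big(G_lu_l(x)\big)_{l=1}^k .
\]
\end{prop}

\begin{proof}
We have $K_l^\perp=(E\ominus K_l)\oplus E^\perp$ and $p_l\in V^0\subset E$, which
gives \eqref{eq:split}. By Lemma \ref{lem:cond}, we can realize $U_l$ as the row
space of a Gaussian matrix from $K_l^\perp$ to $\R^{\mu_l}$. Let $G_l$ be its
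restriction to $E\ominus K_l$, and stack the $k$ restrictions to $E^\perp$ to get
$B$. The conditions $x-p_l\perp V_l$ for all $l$ say that $P_Vx=x_i$. The
conditions $x-p_l\perp U_l$ are the remaining equations.
\end{proof}

\section{Optimality results}

We first recall two classical results on Gaussian matrices.

\begin{thm}\label{thm:gauss}
(Gaussian matrices) Let $G$ be a $p\times q$ Gaussian matrix.
\begin{enumerate}
\item \cite{Mui82} If $q\ge p+2$, then $\Ex(GG^T)^{-1}=I/(q-p-1)$.
\item \cite[Theorem II.13]{DS01} For $t>0$, each of the events
$\|G\|>\sqrt p+\sqrt q+t$ and $\sigma_{\min}(G)<|\sqrt p-\sqrt q|-t$ has
probability at most $e^{-t^2/2}$. Here $\sigma_{\min}$ is the least of the
$\min\{p,q\}$ singular values.
\end{enumerate}
\end{thm}

\subsection{Span methods}

For a span method we can take $E=V$ in Proposition \ref{prop:eqns}. Put
$r_l:=\phi_l(x_i)$, which equals $r_l^0$ at time $0$. By \eqref{eq:split},
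\begin{equation}
\phi_l(x^*)=r_l+\|x_i-x^*\|^2.\label{eq:phi-star}
\end{equation}

\begin{prop}\label{prop:mean}
(The best output) For a span method,
\begin{equation}
\Ex\big[\|x_i-x^*\|^2\,\big|\,\F_i\big]=\frac1{d-1}\sum_l\mu_lr_l .
\label{eq:risk}
\end{equation}
Moreover, $\Ex\dist(\hat x,M)^2\ge\Ex\|x_i-x^*\|^2$ for every $\F_i$-measurable
$\hat x$.
\end{prop}

\begin{proof}
With $E=V$, the function $h$ equals $h(x_i)$ on $x_i+V^\perp$. The point of least
norm in $M$ is therefore
\[
x^*=x_i-B^T(BB^T)^{-1}h(x_i).
\]
Given $\F_i$, the vector $h(x_i)$ is independent of $B$. Its entries are
independent centered normal variables, of which $\mu_l$ have variance $r_l$ for
each $l$. The matrix $B$ has $d$ more columns than rows. So Theorem
\ref{thm:gauss}(1) gives \eqref{eq:risk}, and $\Ex[x^*|\F_i]=x_i$.

Since $x_i\in V$ is orthogonal to $M-M$, we have $P_M(x_i)=x^*$. The function
$\dist(\cdot,M)^2$ is convex, so
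\[
\dist(\hat x,M)^2\ge\|x_i-x^*\|^2+2\langle x_i-x^*,\hat x-x_i\rangle .
\]
The last term has conditional mean zero.
\end{proof}

Now fix an order $l_0,\dots,l_{N-1}$, and let $N_j(i)$ count the occurrences of
$j$ among $l_0,\dots,l_{i-1}$. With $l=l_i$, define the integers
\begin{align*}
\mu_j(i)&:=m_j-\dim V_j^0-N_j(i), & D_i&:=d+\textstyle\sum_j\mu_j(i),\\
\nu_i&:=n-m_l-N_l(i), & c_i&:=\mu_l(i)+\nu_i-D_i-1 .
\end{align*}

\begin{defn}
(Admissible order) The order is \emph{admissible} if $\mu_{l_i}(i)\ge1$ and
$c_i\ge0$ for all $i<N$.
\end{defn}

The first condition says that $M_{l_i}$ still has an unknown normal vector. For
the second, note that
\begin{equation}
c_i=\dim V^0-\dim V_l^0-1+i-2N_l(i).\label{eq:c}
\end{equation}
If no index occurs twice in a row, then $2N_{l_i}(i)\le i$, and so $c_i\ge0$
automatically.

An admissible order has $\nu_i=D_i+c_i+1-\mu_l(i)\ge d+1\ge3$. Suppose a span
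method follows it and its first $i$ queries are informative. By induction and
Lemma \ref{lem:cond}, each of them adds one dimension to the corresponding $V_j$
and one to $W_j$. Hence at time $i$,
\begin{equation}
\mu_j=\mu_j(i),\quad\dim V^\perp=D_i,\quad
\dim K_l^\perp=\mu_l(i)+\nu_i,\quad\dim(V\ominus K_l)=c_i+1 .\label{eq:dims}
\end{equation}

The next result is in the spirit of the matrix model of \cite{ES08} for two
random subspaces.

\begin{thm}\label{thm:law}
(Law of the steps) Run Algorithm \ref{alg:sh} in an admissible order. Then all
its queries are informative. There are mutually independent variables
$b_i\sim\chi^2_{\mu_{l_i}(i)}/\chi^2_{\nu_i}$ and
$\theta_i\sim\chi^2_{c_i}/\chi^2_{D_i}$ such that step $i$, with $l=l_i$,
satisfies
\[
\|x_{i+1}-x_i\|^2=b_i(1+\theta_i)r_l,\qquad r_l^{\rm new}=b_i\theta_ir_l,\qquad
r_j^{\rm new}=r_j+b_i(1+\theta_i)r_l\quad(j\ne l).
\]
\end{thm}

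\begin{proof}
The query $x_i$ is informative exactly when $r_l>0$, which is so for $i=0$.
Suppose it is so up to step $i$, and take $v$, $g$ and $b=b_i$ from Lemma
\ref{lem:cond}. Then $P_{K_l^\perp}(x_i-p_l)=\sqrt{r_l}\,v$ and $v\in V$. So $V$
gains the vector $g':=P_{V^\perp}g$, and $x_{i+1}-x_i$ is a multiple of $g'$.

The new normal $a=\sqrt b\,v+g$ satisfies
$\langle a,x_i-p_l\rangle=\sqrt{br_l}$, $\langle a,x_{i+1}-p_l\rangle=0$ and
$\langle a,g'\rangle=\|g'\|^2$. Thus $\|x_{i+1}-x_i\|^2=br_l/\|g'\|^2$. By
\eqref{eq:dims}, $g$ is uniform on the sphere of a space of dimension $c_i+D_i$
that contains $V^\perp$. Therefore $\theta_i:=\|g'\|^{-2}-1$ has the stated law.
The law of $(b_i,\theta_i)$ given $\F_i$ is a fixed product law, which proves the
independence.

The squared error decreases by $\|x_{i+1}-x_i\|^2$. By \eqref{eq:drop},
$\phi_l(x^*)$ decreases by $(1+b_i)r_l$, and the other $\phi_j(x^*)$ do not
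change. The formulas for the new $r_j$ now follow from \eqref{eq:phi-star}. They
show that $r_j^{\rm new}>0$ for $j\ne l$. If $l_{i+1}=l$, then $c_i=c_{i+1}+1\ge1$
by \eqref{eq:c}, so $r_l^{\rm new}>0$ as well. Thus the next query is
informative.
\end{proof}

We now define the numbers $R_i$ that will be the optimal errors. Start from
\[
R_0:=\frac1{d-1}\sum_j\mu_j(0)r_j^0,\qquad e_j(0):=R_0+r_j^0 .
\]
At step $i$, with $l=l_i$, put $e_j(i+1):=e_j(i)$ for $j\ne l$, and
\begin{equation}
e_l(i+1):=\frac{\sum_{j\ne l}\mu_j(i)e_j(i)+c_iR_i}{\nu_i-2},\qquad
R_{i+1}:=\frac{\sum_j\mu_j(i+1)e_j(i+1)}{D_{i+1}-1}.\label{eq:exact}
\end{equation}

\begin{thm}\label{thm:exact}
(Exact optimality among span methods) Let the subspaces be as in Definition
\ref{def:model}, and fix an admissible order of length $N$. Algorithm
\ref{alg:sh} satisfies $\Ex\|x_N-x^*\|^2=R_N$. Every span method that follows the
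same order satisfies
\[
\Ex\|\hat x-x^*\|^2\ge\Ex\dist(\hat x,M)^2\ge R_N .
\]
\end{thm}

\begin{proof}
Consider a span method that follows the order.

\textbf{Step 1: We may assume that all queries are informative.}

Simulate the given method. If its query is uninformative with respect to the
record of the simulation, compute the answer, which lies in $V$, and query
$p_l+v$ instead, where $v$ is a unit vector in $V\ominus K_l$. Such a vector
exists by \eqref{eq:dims}. This gives a span method with the same order and the
same output. From now on \eqref{eq:dims} holds at every step.

\textbf{Step 2: The error is a weighted sum of the $\phi_j$.}

Let $\bar R_i:=\Ex\|x_i-x^*\|^2$, and let $\bar e_j(i):=\Ex\phi_j(x^*)$ at time
$i$. By \eqref{eq:phi-star} and \eqref{eq:risk}, these start at $R_0$ and
$e_j(0)$. They are nonincreasing in $i$, hence finite. The same two formulas give
$\Ex r_j=\bar e_j(i)-\bar R_i$ and
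$(d-1)\bar R_i=\sum_j\mu_j(i)(\bar e_j(i)-\bar R_i)$. That is,
\begin{equation}
(D_i-1)\bar R_i=\sum_j\mu_j(i)\bar e_j(i).\label{eq:balance}
\end{equation}

\textbf{Step 3: The effect of one query.}

Let $l=l_i$ and $\mu=\mu_l(i)$. For $j\neq l$ we have
$\bar e_j(i+1)=\bar e_j(i)$. The direction $v$ of the query lies in
$V\ominus K_l$, so
\begin{equation}
\langle v,x^*-p_l\rangle^2=\langle v,P_{K_l^\perp}(x_i-p_l)\rangle^2\le r_l,
\label{eq:cs}
\end{equation}
with equality for the query $x_i$. The middle expression is $\F_i$-measurable,
and $\Ex[b\,|\F_i]=\mu/(\nu_i-2)$ in Lemma \ref{lem:cond}. So \eqref{eq:drop}
gives
\begin{align*}
\bar e_l(i+1)&\ge\bar e_l(i)-\Big(1+\frac{\mu}{\nu_i-2}\Big)
\big(\bar e_l(i)-\bar R_i\big)\\
&=\frac{(\mu+\nu_i-2)\bar R_i-\mu\bar e_l(i)}{\nu_i-2}
=\frac{\sum_{j\ne l}\mu_j(i)\bar e_j(i)+c_i\bar R_i}{\nu_i-2}.
\end{align*}
The last equality uses $\mu+\nu_i-2=(D_i-1)+c_i$ and \eqref{eq:balance}.

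\textbf{Step 4: Comparison.}

All coefficients in the last expression and in \eqref{eq:balance} are
nonnegative. By induction, $\bar e_j(i)\ge e_j(i)$ and $\bar R_i\ge R_i$ for all
$i$ and $j$. Proposition \ref{prop:mean} now gives the lower bound. The queries
of Algorithm \ref{alg:sh} are informative by Theorem \ref{thm:law}, and they give
equality in \eqref{eq:cs}. So $\bar R_N=R_N$ for this algorithm.
\end{proof}

Inequality \eqref{eq:cs} only says that $x_i$ is the best query for reducing
$\phi_l(x^*)$ now. It is the cancellation of the negative term
$-\mu\bar e_l(i)$ that shows that no other query can pay off later.

\subsection{Arbitrary methods}

In this subsection $\dim V_l^0=1$ for all $l$, and
$n_*:=\min\{d,m_1,\dots,m_k\}$. For $\varepsilon\ge0$, put
\[
\alpha_j^\varepsilon:=\frac{m_j}{n+\varepsilon d},\qquad
\rho_0^\varepsilon:=\frac{\sum_jm_jr_j^0}{(1+\varepsilon)d},\qquad
w_j^\varepsilon(0):=\rho_0^\varepsilon+r_j^0 .
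\]
Given any order, step $i$ changes only the entry $l=l_i$, by
\begin{equation}
w_l^\varepsilon(i+1):=\frac{\sum_{j\ne l}\alpha_j^\varepsilon w_j^\varepsilon(i)}
{1-\alpha_l^\varepsilon},\qquad\text{and we put}\quad
\rho_i^\varepsilon:=\sum_j\alpha_j^\varepsilon w_j^\varepsilon(i).\label{eq:GS}
\end{equation}
The two expressions for $\rho_0^\varepsilon$ agree. We omit the superscript when
$\varepsilon=0$. Note that $\varepsilon>0$ amounts to replacing $d$ by
$(1+\varepsilon)d$.

From \eqref{eq:GS} we get $w_l(i+1)=\rho_{i+1}$ and
\begin{equation}
(1-\alpha_l)(\rho_i-\rho_{i+1})=\alpha_l\big(w_l(i)-\rho_i\big).\label{eq:decr}
\end{equation}
By induction, $\rho_i$ is nonincreasing and $w_j(i)\ge\rho_i$ for all $j$. An
immediate repetition of an index changes nothing. So the minimum $\rho_N^*$ of
$\rho_N$ over all orders is attained by an order without immediate repetitions.

The next lemma replaces the identity \eqref{eq:balance} by an inequality that
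holds at all points of $M$ at once.

\begin{lem}\label{lem:static}
(Distance from the known subspace) Let $0<\varepsilon\le1$ and
$T:=\varepsilon^2n_*/324$. For any method, let $E$ be as in Proposition
\ref{prop:eqns}, with $\dim E+1\le T$. With probability at least
$1-(k+1)e^{-T/2}$, every $x\in M$ satisfies
\begin{equation}
(1+\varepsilon)d\,\|P_{E^\perp}x\|^2\ge\sum_jm_j\|u_j(x)\|^2
\quad\text{and}\quad
\|P_{E^\perp}x\|^2\ge\sum_j\alpha_j^\varepsilon\phi_j(x).\label{eq:static}
\end{equation}
\end{lem}

\begin{proof}
The two inequalities are equivalent by \eqref{eq:split}. Condition on $\F_i$ and
use Proposition \ref{prop:eqns}. We apply Theorem \ref{thm:gauss}(2) with
$t=\sqrt T$ to $k+1$ matrices. Note that $3\sqrt T=\varepsilon\sqrt{n_*}/6$.

The matrix $G_j$ has at least $m_j-T$ rows and at most $T$ columns. So outside an
event of probability $ke^{-T/2}$,
\[
\|h(x)\|^2\ge\sum_j\big(\sqrt{m_j}-3\sqrt T\big)^2\|u_j(x)\|^2
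\ge(1-\varepsilon/6)^2\sum_jm_j\|u_j(x)\|^2\quad\text{for all }x .
\]

Since $h(x)$ is an affine function of $P_Ex$, its values span a subspace $S$ of
dimension at most $T$, and $S$ is independent of $B$. Given $S$, the matrices
$P_SB$ and $P_{S^\perp}B$ are independent Gaussian matrices into $S$ and
$S^\perp$. Let $Z$ be the kernel of the second one. That matrix has full rank
and $\dim E^\perp\le d+\sum_j\mu_j$, so $\dim Z\le d+T$. Outside an event of
probability $e^{-T/2}$, the restriction of $P_SB$ to $Z$ therefore has norm at
most $\sqrt{d+T}+2\sqrt T\le(1+\varepsilon/6)\sqrt d$.

If $x\in M$, then $BP_{E^\perp}x=-h(x)\in S$. Hence $P_{E^\perp}x\in Z$ and
\[
\|h(x)\|\le(1+\varepsilon/6)\sqrt d\,\|P_{E^\perp}x\|.
\]
It remains to note that $(1+\varepsilon/6)^2\le(1+\varepsilon)(1-\varepsilon/6)^2$.
\end{proof}

\begin{thm}\label{thm:all}
(Bounds for all methods) In Definition \ref{def:model}, let $\dim V_l^0=1$ for
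all $l$. Let $0<\varepsilon\le1$, and suppose
$2N+k+2\le T:=\varepsilon^2n_*/324$.
\begin{enumerate}
\item For every method making $N$ projections, with probability at least
$1-T^2e^{-T/2}$,
\[
\dist(\hat x,M)^2\ge\rho_N^\varepsilon\ge(1+\varepsilon)^{-N-2}\rho_N ,
\]
where \eqref{eq:GS} is run in the order that the method actually used.
\item In any admissible order, Algorithm \ref{alg:sh} satisfies
$\Ex\|x_N-x^*\|^2\le(1+\varepsilon)^{N+2}\rho_N$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: The lower bound.}

Let $E_i:=\sum_jK_j$ at time $i$, and let $\hat E:=E_N+\R\hat x$. These spaces
have dimension at most $k+2N+1$. Since $(N+2)(k+1)\le T^2$, with the stated
probability \eqref{eq:static} holds for $E_0,\dots,E_N$ at their respective times
and for $\hat E$ at time $N$. Assume this, fix $x\in M$, and write $\phi_j(i)$ for
$\phi_j(x)$ at time $i$. We claim that $\phi_j(i)\ge w_j^\varepsilon(i)$.

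At time $0$ we have $E_0=V^0$ and $P_{E_0}x=x_0$, so $\|u_j(x)\|^2=r_j^0$. The
first inequality in \eqref{eq:static} gives
$\|P_{E_0^\perp}x\|^2\ge\rho_0^\varepsilon$. The claim for $i=0$ follows from
\eqref{eq:split}.

At step $i$, only $\phi_l$ with $l=l_i$ changes. By \eqref{eq:split} and
\eqref{eq:static},
\[
\phi_l(i+1)\ge\|P_{E_{i+1}^\perp}x\|^2
\ge\alpha_l^\varepsilon\phi_l(i+1)+\sum_{j\ne l}\alpha_j^\varepsilon\phi_j(i).
\]
Solving for $\phi_l(i+1)$ proves the claim by induction. As $\hat x\in\hat E$,
\[
\|x-\hat x\|^2\ge\|P_{\hat E^\perp}x\|^2
\ge\sum_j\alpha_j^\varepsilon\phi_j(N)\ge\rho_N^\varepsilon .
\]
This holds for all $x\in M$. Finally, passing from $0$ to $\varepsilon$ divides
the initial values, the coefficients of each step and the final weights in
\eqref{eq:GS} by at most $1+\varepsilon$. Hence
$\rho_N^\varepsilon\ge(1+\varepsilon)^{-N-2}\rho_N$.

\textbf{Step 2: The upper bound.}

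Let $s:=(N+k+2)/n_*\le\varepsilon^2/324$, so that
$(1+s)/(1-s)\le1+\varepsilon$. The proof of Theorem \ref{thm:exact} shows that
$e_j(i)-R_i=\Ex r_j\ge0$. Also $c_i\le N+k$ by \eqref{eq:c}. So
$c_iR_i\le s\,m_je_j(i)$ for every $j$. Since $\nu_i-2\ge(1-s)(n-m_l)$, formula
\eqref{eq:exact} gives
\[
e_l(i+1)\le\frac{1+s}{1-s}\cdot\frac{\sum_{j\ne l}m_je_j(i)}{n-m_l}.
\]
In the same way, $e_j(0)\le w_j(0)/(1-s)$ and
$R_N\le\sum_j\alpha_je_j(N)/(1-s)$. Hence $R_N\le(1+\varepsilon)^{N+2}\rho_N$.
\end{proof}

\begin{cor}\label{cor:asym}
(Asymptotic optimality among all methods) Let $\dim V_l^0=1$ for all $l$, and let
$N\ge1$. Consider the infimum of $\Ex\|\hat x-x^*\|^2$ over all methods making $N$
projections, and the value of $\Ex\|x_N-x^*\|^2$ for Algorithm \ref{alg:sh} in an
order without immediate repetitions that attains $\rho_N^*$. If
$N+k=o(n_*^{1/3})$, both are $(1+o(1))\rho_N^*$. If $N+k=o(n_*)$, both are
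$e^{o(N)}\rho_N^*$.
\end{cor}

\begin{proof}
The order is admissible for large $n_*$. Apply Theorem \ref{thm:all} with
$\varepsilon=n_*^{-1/3}$ in the first case, and with
$\varepsilon=((N+k)/n_*)^{1/3}$ in the second.
\end{proof}

\subsection{Subspaces meeting in a point}

We now leave Definition \ref{def:model} and consider consistent systems that are
square or overdetermined. There are no initial data, so Algorithm \ref{alg:sh}
starts from $\tilde H_0=X$ and $x_0=0$. Given $\alpha_j\in(0,1)$ and an order, let
$t_j(0):=0$. Step $i$ changes only the entry $l=l_i$, by
\begin{equation}
t_l(i+1):=\frac{1+\sum_{j\ne l}\alpha_jt_j(i)}{1-\alpha_l},
\qquad\text{and we put}\quad\sigma_i:=1+\sum_j\alpha_jt_j(i).\label{eq:GS2}
\end{equation}

\begin{thm}\label{thm:point}
(Asymptotic optimality for a unique solution) Let $M_l=x^*+L_l$, where $x^*$ is
uniform on the unit sphere, $L_l$ is a uniform linear subspace of codimension
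$m_l$, and all are independent. Suppose $\sum_lm_l\ge n$, so that $M=\{x^*\}$. Fix
$k$ and $N$, and let $n\to\infty$ with $m_l/n\to\alpha_l\in(0,1)$. Then every
method making $N$ projections satisfies
\[
\|\hat x-x^*\|^2\ge1/\sigma_N-o(1),
\]
where \eqref{eq:GS2} is run in the order actually used. In any fixed order,
Algorithm \ref{alg:sh} satisfies $\|x_N-x^*\|^2=1/\sigma_N+o(1)$. The terms $o(1)$
tend to $0$ in probability, uniformly over methods.
\end{thm}

\begin{proof}
After conditioning on $x^*$, Lemma \ref{lem:cond} applies with $p_l=x^*$ and
$V_l^0=\{0\}$, since its proof uses only that the $L_l$ are independent and
uniform.

Let $E$ be the span of the queries and answers so far, and let $F:=E+\R x^*$. Let
$z$ be the vector in $F\ominus E$ with $\langle z,x^*\rangle=1$. Put
\[
s:=\|z\|^2=\dist(x^*,E)^{-2},\qquad\tau_j:=\|P_{K_j}z\|^2\le s .
\]
Initially $s=1$ and $\tau_j=0$. When $E$ is enlarged, $P_Fz^{\rm new}$ has the
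properties that define $z$, so it equals $z$. As $K_j\subset F$, the number
$\tau_j$ changes only when $K_j$ does. We show by induction that $s$ is finite and
bounded in probability, and that
\begin{equation}
s=1+\sum_j\alpha_j\tau_j+o(1).\label{eq:s}
\end{equation}

\textbf{Step 1: Adding a query or the output to $E$.}

By the invariance principle in the proof of Lemma \ref{lem:cond}, the law of
$(x^*,L_1,\dots,L_k)$ given the seed and the past answers is invariant under the
orthogonal maps that fix $E$ pointwise. So the direction of $P_{E^\perp}x^*$ is
uniform in $E^\perp$, and its inner product with any unit vector chosen by the
method is $o(1)$. Hence $s$ is multiplied by $1+o(1)$, and \eqref{eq:s} persists.

\textbf{Step 2: Adding an answer to $E$.}

An uninformative query changes nothing. Otherwise $E$ gains $a=\sqrt b\,v+g$,
with $v\in F$. Put $\eta:=\langle v,z\rangle$ and $g':=P_{F^\perp}g$. Then
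$z^{\rm new}=z-\langle a,z\rangle g'/\|g'\|^2$. We have
$\langle v,z^{\rm new}\rangle=\eta$ and
$\langle g,z^{\rm new}\rangle=-\sqrt b\,\eta$. Since $\dim F$ is bounded,
$\|P_Fg\|=o(1)$. Also $b/(1+b)=\alpha_l+o(1)$. Therefore
\begin{equation}
\tau_l^{\rm new}=\tau_l+(1+b)\eta^2,\qquad
s^{\rm new}=s+\frac{\langle a,z\rangle^2}{\|g'\|^2}=s+b\eta^2+o(1),
\label{eq:s-step}
\end{equation}
and \eqref{eq:s} persists.

\textbf{Step 3: Comparison.}

The inequality $\tau_l^{\rm new}\le s^{\rm new}$ and \eqref{eq:s} give
\[
(1-\alpha_l)\tau_l^{\rm new}\le1+\sum_{j\ne l}\alpha_j\tau_j+o(1).
\]
By induction $\tau_j\le t_j(i)+o(1)$ at time $i$, and so $s\le\sigma_N+o(1)$ at
the end. Once the output is added to $E$, we have $\|\hat x-x^*\|^2\ge1/s$.

For Algorithm \ref{alg:sh}, we have $E=V$ and $x^*-x_i=z/s$. So its squared error
is $1/s$, and $\eta^2=s-\tau_l$. By \eqref{eq:s-step},
$\tau_l^{\rm new}=s^{\rm new}+o(1)$. This also holds if the query is
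uninformative, since then $z\in K_l$. Thus the inequalities above are equalities
up to $o(1)$.
\end{proof}

\section{\label{sec:perf}Performance of the projection orders}

In this section $\dim V_l^0=1$ and $m_l=\alpha n$ for all $l$. We write
$\delta:=d/n=1-k\alpha$. Let $\zeta\in(0,1)$ be the solution of
\begin{equation}
\alpha\big(1+\zeta^{-1}+\dots+\zeta^{-(k-1)}\big)=1.\label{eq:zeta}
\end{equation}

\begin{thm}\label{thm:cyclic}
(The cyclic order is best for equal codimensions) Number the subspaces so that
$r_1^0\ge\dots\ge r_k^0$. For every $N$, the order $1,2,\dots,k,1,2,\dots$ attains
$\rho_N^*$. Moreover,
\[
\rho_0\,\zeta^{N+k}\le\rho_N^*\le\rho_0\,\zeta^{N-k}\qquad\text{and}\qquad
(1-\delta)^2\le\zeta^{k-1}\le\frac{1-\delta}{1+\delta}.
\]
\end{thm}

\begin{proof}
A step of \eqref{eq:GS} discards one entry of $w$ and replaces it by
$\alpha/(1-\alpha)$ times the sum of the others. The new entry is $\rho_{i+1}$,
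which is a smallest entry. So the cyclic order always discards a largest entry.

Let $w$ come from any order and $w'$ from the cyclic order. Suppose that at some
time $w\ge w'$ entrywise after sorting. Then any $k-1$ entries of $w$ dominate,
after sorting, the $k-1$ smallest entries of $w'$. The new entry of $w$ is
therefore at least that of $w'$, and the domination persists. This proves the
first claim.

For the cyclic order, put $\psi_{j-k}:=w_j(0)$ for $1\le j\le k$, and
$\psi_i:=\rho_i$ for $i\ge1$. Then
\[
(1-\alpha)\psi_i=\alpha(\psi_{i-1}+\dots+\psi_{i-k+1})\quad\text{for }i\ge1.
\]
By \eqref{eq:zeta}, $\zeta^i$ solves the same recursion. An inequality between two
solutions at $k-1$ consecutive indices persists at all later indices. We have
$\psi_i\ge\rho_0\ge\rho_0\zeta^{i+k}$ for $2-k\le i\le0$, and
$\psi_i\le\rho_0\le\rho_0\zeta^{i-k}$ for $1\le i\le k-1$. The bounds on
$\rho_N^*$ follow.

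Finally, the mean of $1,\zeta^{-1},\dots,\zeta^{-(k-1)}$ is $1/(1-\delta)$. By
convexity it lies between $\zeta^{-(k-1)/2}$ and $(1+\zeta^{-(k-1)})/2$. This
gives the bounds on $\zeta$.
\end{proof}

\begin{rem}
(Square systems) With the inequalities reversed, the same argument shows that
the cyclic order maximizes $\sigma_N$ in \eqref{eq:GS2} when the $\alpha_j$ are
equal. Suppose $k\alpha=1$, and put $\psi_i:=\sigma_i$ for $i\ge1$ and $\psi_i:=0$
for $i\le0$. For $i\ge1$, the number $\psi_i-2i/(k-1)$ is the mean of its $k-1$
predecessors, so it lies in $[0,2]$. The optimal limiting squared error in
Theorem \ref{thm:point} is therefore asymptotic to $(k-1)/(2N)$ for large $N$.
\end{rem}

Next we consider two common alternatives to the cyclic order. We call a method
\emph{simultaneous} if it works in rounds of one query to each subspace, and
chooses the $k$ queries of a round before seeing any of their answers. Krylov
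methods applied to the average of the projections are of this kind.

\begin{prop}\label{prop:other}
(Random and simultaneous projections) Fix $k$, $\alpha<1/k$ and $N$, and let
$n\to\infty$. Then $\Ex\dist(\hat x,M)^2\ge(1-o(1))\rho_0\,\omega^N$ in each of the
following cases.
\begin{enumerate}
\item The indices $l_i$ are independent, uniform, and independent of the
subspaces, and $\omega=\frac{k-1}{k-1+\delta}$.
\item The method is simultaneous with $N/k$ rounds, and
$\omega^k=\frac{(k-1)(1-\delta)}{k-1+\delta}$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\varepsilon=n^{-1/3}$. For (1), averaging \eqref{eq:decr} over $l$ gives
$k(1-\alpha)\Ex(\rho_i-\rho_{i+1})=\delta\,\Ex\rho_i$. Since
$k(1-\alpha)=k-1+\delta$, we get $\Ex\rho_N=\rho_0\omega^N$. Now condition on the
order and apply Theorem \ref{thm:all}(1).

For (2), choose numbers $\bar b\to\alpha/(1-\alpha)$ such that, with probability
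tending to $1$, all variables $b$ from Lemma \ref{lem:cond} are at most $\bar b$.
At the start of each round, apply Lemma \ref{lem:static} to the span $E$ of the
$K_j$ and the $k$ queries. For $x\in M$, put $\Phi:=\sum_j\phi_j(x)$ and
$\xi:=\|P_{E^\perp}x\|^2$, so that $\xi\ge\alpha^\varepsilon\Phi$. The direction of
the query to $M_l$ lies in $E\ominus K_l$. By \eqref{eq:drop} and
\eqref{eq:split}, $\phi_l(x)$ decreases by at most $(1+\bar b)(\phi_l(x)-\xi)$.
Hence
\[
\Phi^{\rm new}\ge\big((1+\bar b)k\alpha^\varepsilon-\bar b\big)\Phi
=\Big(\frac{(k-1)\alpha}{1-\alpha}-o(1)\Big)\Phi=(\omega^k-o(1))\Phi .
\]
As in the proof of Theorem \ref{thm:all}, we have
$\alpha^\varepsilon\Phi\ge\rho_0^\varepsilon$ at the start and
$\|x-\hat x\|^2\ge\alpha^\varepsilon\Phi$ at the end. With probability tending to
$1$, these estimates hold for all $x\in M$.
\end{proof}

\begin{example}
(A factor of two) Fix $k$ and let $\delta\to0$. Theorem \ref{thm:cyclic} gives
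$-\log\zeta\sim2\delta/(k-1)$, while $-\log\omega\sim\delta/(k-1)$ in both cases of
Proposition \ref{prop:other}. For $k=3$ and $\alpha=0.3$, the limiting squared
error of Algorithm \ref{alg:sh} in cyclic order decreases by $\zeta\approx0.903$
per projection. The corresponding factor is at least $\omega\approx0.952$ for any
method in random order, and at least $\omega\approx0.950$ for any simultaneous
method.
\end{example}

Finally, random subspaces are hard instances for the worst case under the linear
regularity condition
\begin{equation}
\dist(x,M)^2\le\kappa^2\sum_l\dist(x,M_l)^2\quad\text{for all }x\in X.
\label{eq:reg}
\end{equation}

\begin{cor}
(Worst-case bound for randomized methods) There are absolute constants $c,C>0$
with the following property. For all $k\ge2$, $\kappa\ge16$ and $N\ge1$, there are
random affine subspaces $M_1,\dots,M_k$ and a random starting point $x_0$ in
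dimension $n\le Ck\kappa(N+k+\kappa)$ such that, for every randomized method making
$N$ projections, with probability at least $3/4$ both \eqref{eq:reg} holds and
\[
\dist(\hat x,M)\ge c\,e^{-CN/(k\kappa)}\dist(x_0,M).
\]
\end{cor}

\begin{proof}
Use Example \ref{exa:data}(a) with $q:=\lfloor\kappa/8\rfloor$, $m_l=(q-1)s$ and
$n=kqs$, where the integer $s$ is a large absolute multiple of $N+k+q$. Then
$\delta=1/q$ and $n_*\ge s$. Take $x_0$ as in Definition \ref{def:model}, and give
the method the initial data for free.

Let $A$ be the matrix obtained by stacking the $A_l$. Theorem \ref{thm:gauss}(2)
with $t=\sqrt n/(4q)$ gives $\sigma_{\min}(A)\ge\sqrt n/(4q)$ and
$\|A\|\le2\sqrt n$, with probability at least $0.95$. Then \eqref{eq:reg} holds,
because
\[
\|A\|^2\sum_l\dist(x,M_l)^2\ge\sum_l\|A_lx-f_l\|^2
\ge\sigma_{\min}(A)^2\dist(x,M)^2 .
\]
Apply Theorem \ref{thm:all}(1) with $\varepsilon=1$, and Theorem \ref{thm:cyclic}
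with $d$ replaced by $2d$. With probability at least $0.95$,
\[
\dist(\hat x,M)^2\ge\rho_0^1\Big(\frac{q-1}{q+1}\Big)^{2(N+k)/(k-1)}
\ge\frac{R_0}{4}\,e^{-16(N+k)/(kq)} .
\]
By Markov's inequality, $\dist(x_0,M)^2\le10R_0$ with probability at least $0.9$.
Since $q\ge\max\{2,\kappa/16\}$, the result follows.
\end{proof}

Up to the constants, this matches the accelerated random projection method of
\cite{GHRS18}, which attains the mean square rate $1-1/(k\kappa)$ per projection
under \eqref{eq:reg}.

\section{Conclusion}

For independent uniformly random affine subspaces, the best point to project is
the nearest point on all the known hyperplanes. We proved this exactly among span
methods with a prescribed admissible order, and asymptotically among all methods.
We do not claim exact optimality in a fixed dimension against methods that leave
the span or adapt the order. We counted projections only, so the cost of storing
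and orthogonalizing the normal vectors is not included. For unequal codimensions,
Corollary \ref{cor:asym} reduces the choice of the best order to a problem about
the recursion \eqref{eq:GS}, which we have not solved.

\begin{thebibliography}{BHSW20}

\bibitem[arX26]{arX26}
\emph{An exchange law and the cost of unknown angles for Douglas--Rachford
projection oracles}, preprint, arXiv:2612.48343.

\bibitem[BC26]{BC26}
Y.~Bello-Cruz, \emph{On the sharp linear convergence rate of the
circumcentered--reflection method on subspaces}, arXiv:2606.07888 (2026).

\bibitem[BDHP03]{BDHP03}
H.H. Bauschke, F.~Deutsch, H.~Hundal, and S.-H. Park, \emph{Accelerating the
convergence of the method of alternating projections}, Trans. Amer. Math. Soc.
\textbf{355} (2003), 3433--3461.

\bibitem[BHSW20]{BHSW20}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient
complexity of linear regression}, Conference on Learning Theory, 2020.

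\bibitem[CMW20]{CMW20}
M.~Celentano, A.~Montanari, and Y.~Wu, \emph{The estimation error of general
first order methods}, Conference on Learning Theory, 2020.

\bibitem[DEM26]{DEM26}
M.~Derezi\'nski, E.N. Epperly, and R.A. Meyer, \emph{The matrix-vector complexity
of $Ax=b$}, arXiv:2602.04842 (2026).

\bibitem[DS01]{DS01}
K.R. Davidson and S.J. Szarek, \emph{Local operator theory, random matrices and
Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol.~I,
North-Holland, 2001, pp.~317--366.

\bibitem[DT21]{DT21}
P.~Deift and T.~Trogdon, \emph{The conjugate gradient algorithm on
well-conditioned Wishart matrices is almost deterministic}, Quart. Appl. Math.
\textbf{79} (2021), 125--161.

\bibitem[ES08]{ES08}
A.~Edelman and B.D. Sutton, \emph{The beta-Jacobi matrix model, the CS
decomposition, and generalized singular value problems}, Found. Comput. Math.
\textbf{8} (2008), 259--285.

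\bibitem[FG17]{FG17}
M.~F\"alt and P.~Giselsson, \emph{Optimal convergence rates for generalized
alternating projections}, IEEE Conference on Decision and Control, 2017,
pp.~2268--2274.

\bibitem[GHRS18]{GHRS18}
R.M. Gower, F.~Hanzely, P.~Richt\'arik, and S.U. Stich, \emph{Accelerated
stochastic matrix inversion: general theory and speeding up BFGS rules for
faster second-order optimization}, Advances in Neural Information Processing
Systems, 2018.

\bibitem[GK89]{GK89}
W.B. Gearhart and M.~Koshy, \emph{Acceleration schemes for the method of
alternating projections}, J. Comput. Appl. Math. \textbf{26} (1989), 235--249.

\bibitem[Hal62]{Hal62}
I.~Halperin, \emph{The product of projection operators}, Acta Sci. Math. (Szeged)
\textbf{23} (1962), 96--99.

\bibitem[HCE26]{HCE26}
L.M. Hern\'andez-Ramos, M.~Calles-Cabriles, and G.~Emaldi-Porco,
\emph{Acceleration of the method of alternating projections on subspaces by
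GMRES}, arXiv:2610.36938 (2026).

\bibitem[HR23]{HR23}
M.~Hegland and J.~Rieger, \emph{Generalized Gearhart-Koshy acceleration is a
Krylov subspace method}, arXiv:2311.18305 (2023).

\bibitem[Mui82]{Mui82}
R.J. Muirhead, \emph{Aspects of multivariate statistical theory}, Wiley, 1982.

\bibitem[Nem92]{Nem92}
A.S. Nemirovsky, \emph{Information-based complexity of linear operator
equations}, J. Complexity \textbf{8} (1992), 153--175.

\bibitem[Pan15a]{Pan15a}
C.H.J. Pang, \emph{Accelerating the alternating projection algorithm for the case
of affine subspaces using supporting hyperplanes}, Linear Algebra Appl. (2015),
arXiv:1406.4012.

\bibitem[Pan15b]{Pan15b}
C.H.J. Pang, \emph{Set intersection problems: Supporting hyperplanes and
quadratic programming}, Math. Programming \textbf{149} (2015), 329--359.

\bibitem[PS20]{PS20}
F.~Pedregosa and D.~Scieur, \emph{Acceleration through spectral density
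estimation}, International Conference on Machine Learning, 2020.

\bibitem[PT23]{PT23}
E.~Paquette and T.~Trogdon, \emph{Universality for the conjugate gradient and
MINRES algorithms on sample covariance matrices}, Comm. Pure Appl. Math.
\textbf{76} (2023), 1085--1136.

\bibitem[RSF19]{RSF19}
S.~Rangan, P.~Schniter, and A.K. Fletcher, \emph{Vector approximate message
passing}, IEEE Trans. Inform. Theory \textbf{65} (2019), 6664--6684.

\bibitem[TWW88]{TWW88}
J.F. Traub, G.W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-based
complexity}, Academic Press, 1988.

\bibitem[vN50]{vN50}
J.~von Neumann, \emph{Functional operators. II. The geometry of orthogonal
spaces}, Princeton University Press, 1950.

\bibitem[WS16]{WS16}
B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing
composite objectives}, Advances in Neural Information Processing Systems, 2016.

\end{thebibliography}
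\end{document}
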